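# Sharp Minimax Constants for Randomized Compressive Sensing in Impulsive Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies the smallest squared error with which an $s$-sparse signal of length $n$ can be recovered from $m$ noisy linear measurements, when both the sensing matrix and the decoder are optimized. The matrix has unit average column energy and may be drawn at random, independently of the signal. Guarantees hold with probability tending to one as $s\to\infty$ and $n/s\to\infty$. Put $L=s\log(n/s)$. For independent Gaussian scale mixture noise with Fisher information $J$, which includes symmetric α-stable noise, the optimal error is asymptotically $L/J$ when $m/L\to\infty$. Deterministic matrices and matrices with equal column norms incur at least twice this error under every decoder. For Gaussian noise of variance $\sigma^2$ with a fraction $\xi$ of Gaussian outliers of diverging variance, we find the optimal error at every rate $R=\lim L/m\in(0,\infty)$. It is $m\sigma^2(e^\rho-1-\rho)/\rho$, with $\rho=2R/(1-\xi)$. Given the sparsity and the noise law, both limits are approached in polynomial time for signals of norm at most $2^n$.**

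***Index Terms*—Broadcast channel, compressive sensing (CS), Fisher information, impulsive noise, minimax error, sensing matrix design.**

## I. Introduction

Compressive sensing (CS) estimates a vector $\mathbf x\in\mathbb R^n$ with at most $s$ nonzero entries from

$$\mathbf y=\mathbf A\mathbf x+\mathbf e, \tag{1}$$

where $\mathbf A\in\mathbb R^{m\times n}$ is the sensing matrix and $\mathbf e$ is noise. The designer chooses both $\mathbf A$ and the decoder. Since scaling up $\mathbf A$ suppresses any noise, we require its columns to have unit energy on average. Throughout, $L=s\log(n/s)$.

In Gaussian noise of variance $\sigma^2$, Candès and Davenport [1] proved that no such matrix gives a squared error of smaller order than $\sigma^2L$. Su and Candès [2] showed that the minimax error of an i.i.d. Gaussian matrix is asymptotically $2\sigma^2L$ when $m\gg s\log n$. For i.i.d. Gaussian matrices and binary signals, a sharp recovery threshold is also known with fewer measurements [3], together with evidence of a computational barrier near $m=2s\log n$ [4]. Designed matrices can remove such barriers when the amplitudes of the signal, or their distribution, are known [5]–[7]. These works do not identify the best constant over all matrices for unknown amplitudes.

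For impulsive noise, most effort has gone into the decoder. Wen, Liu, Liu, Qiu and Yu [8] combined an $\ell_p$ loss with an $\ell_1$ penalty and studied symmetric α-stable ($S\alpha S$), generalized Gaussian (GGD) and Gaussian mixture noise. Their error bound is proportional to $\|\mathbf e\|_p$, and their simulations show that the best $p$ depends on the noise. A penalized Huber loss is known to give squared error of order $s\log n$ on well-spread matrices [9].

This paper asks for the limit that such methods are trying to reach: how small can the error be in these noise models when nothing about the matrix or the decoder is prescribed?

### A. Contributions

First, for every Gaussian scale mixture with Fisher information $J$, we prove that the optimal squared error is $(1/J+o(1))L$ when $m/L\to\infty$. This covers the three impulsive noise families of [8]. The optimum requires a random matrix with unequal column norms. Deterministic and equal-norm matrices lose a factor of at least two.

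Second, for Gaussian mixture noise whose outlier variance diverges, we determine the optimal error at every finite positive rate $L/m$. To our knowledge, both constants are new even for purely Gaussian noise.

Third, we approach both limits in polynomial time. Thus, in these settings, optimizing the matrix leaves no gap between statistical and computational performance.

Several tools are borrowed. Exponential power allocation comes from sparse superposition codes [5], [6], and layering against an unknown amplitude comes from the broadcast approach to fading [10]. Our update is generalized approximate message passing [11] without its memory term. The first converse follows the idea of capacity per unit cost [12] and uses a log-convexity property of Gaussian mixtures exploited in [13]. The second combines Bergmans' argument [14] with a change of measure [15] and Wasserstein continuity of entropy [16].

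### B. Outline and Notations

Section II formulates the problem and states the two limits. Section III introduces the column gains. Section IV presents the algorithm, and Section V gives its guarantee. Section VI evaluates examples, and Section VII concludes. Proofs are in the appendices.

*Notations:* Logarithms are natural, and $\lambda=\log(n/s)$, so that $L=s\lambda$. The norm $\|\cdot\|$ is Euclidean, and $\mathbf u_T$ is the restriction of $\mathbf u$ to $T$. The letter $g$ denotes an independent $\mathcal N(0,1)$ variable. We write

$$\Psi(\rho)=\frac{e^\rho-1-\rho}{\rho},\qquad \Phi(\rho)=\frac{2\Psi(\rho)}{\rho}=1+\frac\rho3+\cdots.$$

All limits are taken as $s\to\infty$ and $n/s\to\infty$. In this regime $s=o(L)$ and $\log n=o(L)$.

## II. On the Minimax Error

### A. Formulation

A *scheme* consists of a random seed, a matrix $\mathbf A$ determined by the seed, and a decoder $\hat{\mathbf x}$ that sees the seed and $\mathbf y$. The seed is independent of the noise, and

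$$E\|\mathbf A\|_F^2\le n. \tag{2}$$

The scheme may depend on $s$ and on the noise law.

Let $\mathcal X$ be the set of $s$-sparse vectors with $\|\mathbf x\|\le2^n$. The norm bound is used only by the algorithm; the lower bounds need only signals with $\|\mathbf x\|^2=O(L)$. A number $D>0$ is *achievable* if some sequence of schemes satisfies

$$\sup_{\mathbf x\in\mathcal X}\ P\{\|\hat{\mathbf x}-\mathbf x\|^2>DL\}\to0. \tag{3}$$

The probability is over the seed and the noise. Thus the signal is arbitrary but is fixed before the matrix is drawn, as in [2]. Let $D^*$ be the infimum of the achievable values.

The Fisher information of a nonzero finite measure $\pi$ is

$$J(\pi)=\sup_{\psi}\frac{\left(\int\psi'\,d\pi\right)^2}{\int\psi^2\,d\pi}, \tag{4}$$

where $\psi$ ranges over smooth compactly supported functions with nonzero denominator. For a probability law, (4) is finite exactly when the law has an absolutely continuous density $f$ with $\int f'^2/f<\infty$. It then equals that integral [17, Ch. 4].

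### B. Gaussian Scale Mixture Noise

A Gaussian scale mixture is the law of $\sqrt\Theta\,g$, where $\Theta>0$ is random and independent of $g$. The class contains the $S\alpha S$ laws, finite mixtures of centered Gaussians, and GGD laws with shape $0<v\le2$ [18].

*Theorem 1:* Let the noise samples be i.i.d. from a fixed Gaussian scale mixture with Fisher information $J\in(0,\infty]$.

(a) For every sequence $m$, we have $D^*\ge1/J$.

(b) If $m/L\to\infty$, then $D^*=1/J$, and every $D>1/J$ is achieved in polynomial time.

(c) Suppose that $\mathbf A$ is deterministic, or that for each $\varepsilon>0$ the expected fraction of its columns with squared norm above $1+\varepsilon$ tends to zero. Then no decoder achieves any $D<2/J$.

*Proof:* See Appendix A. ■

*Remark:* When $m\to\infty$, part (c) applies to i.i.d. Gaussian matrices and, after rescaling, to the orthonormal Gaussian matrices used in [8]. No choice of loss, penalty or solver recovers the factor of two on these matrices.

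### C. Finite Measurement Rates

Now consider the two-term mixture

$$(1-\xi)\mathcal N(0,\sigma^2)+\xi\mathcal N(0,\kappa\sigma^2), \tag{5}$$

where $\sigma>0$ and $0\le\xi<1$ are fixed.

*Theorem 2:* Let the noise samples be i.i.d. from (5), with $\kappa\to\infty$ at any speed. Suppose that $L/m\to R\in(0,\infty)$. Then

$$D^*=\frac{\sigma^2}{1-\xi}\,\Phi\!\left(\frac{2R}{1-\xi}\right), \tag{6}$$

and every $D>D^*$ is achieved in polynomial time.

*Proof:* See Appendix B. ■

*Remark:* The value (6) is finite at every rate, so there is no critical number of measurements on the scale $L$. Taking $\xi=0$ gives the sharp answer, under criterion (3), to the matrix design question of [1].

## III. Random Column Gains

With many measurements, a coefficient $x_j$ whose column has energy $w_j$ is detected roughly when $w_jx_j^2>2\lambda/J$. If all gains equal one, a signal can place every coefficient just below this threshold, at a cost of $2\lambda/J$ each. If $w_j$ is uniform on $[0,2]$, the expected cost is at most $\lambda/J$ for every amplitude.

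At a positive rate, missed coefficients also interfere with the detection of the others. The following gains control both effects at once. Fix $\rho>0$ and $0<\varepsilon<1/2$. Draw $\varphi_1,\dots,\varphi_n$ independently and uniformly from $[0,1]$, and set

$$w_j=\frac{e^{\rho\varphi_j}-1+\varepsilon}{\Psi(\rho)+\varepsilon},\qquad c=\frac{1-\varepsilon}{\Psi(\rho)+\varepsilon}. \tag{7}$$

Then $Ew_j=1$, and the gains are bounded above and away from zero. Define

$$\|\mathbf u\|_*^2=\sum_j(1+c/w_j)u_j^2.$$

This norm satisfies $\|\mathbf u\|^2\le\|\mathbf u\|_*^2\le\|\mathbf u\|^2/\varepsilon$.

*Lemma 1:* Let $\mathbf u$ be a fixed $s$-sparse vector and $\beta_j=\sqrt{w_j}\,u_j$. With probability tending to one, uniformly in $\mathbf u$,

$$\sum_j(1+c/w_j)\beta_j^2\,\mathbf 1\{\beta_j^2\le\theta\}\le\frac{(1+\varepsilon)\theta s}{\rho}\quad\text{for all }\theta>0. \tag{8}$$

*Proof:* See Appendix C. ■

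Let $H_\theta$ be the hard-thresholding operator that zeroes every entry whose square is at most $\theta$.

*Lemma 2:* There is $\delta_*=\delta_*(\varepsilon,\rho)\in(0,1]$ with the following property. Let $\boldsymbol\beta$ be supported in $S$ and satisfy (8), and let $0<\delta\le\delta_*$. Suppose that

$$\|\mathbf d_T\|^2<\theta\delta s\quad\text{whenever }|T\setminus S|\le\delta s+1. \tag{9}$$

Then $\mathbf z^+=H_\theta(\boldsymbol\beta+\mathbf d)$ has at most $\delta s$ nonzero entries outside $S$, and

$$\|\mathbf z^+-\boldsymbol\beta\|_*^2\le(1+\varepsilon)^4\theta s/\rho. \tag{10}$$

*Proof:* See Appendix C. ■

## IV. Proposed Algorithm

The algorithm uses two noise parameters $a,b>0$, specified in Section V. Let $m_1=\lceil\varepsilon m\rceil$ and $m_2=m-m_1$, and take

$$\mathbf A=\begin{bmatrix}\sqrt\varepsilon\,\mathbf G_1\mathbf W_1^{1/2}\\ \sqrt{1-\varepsilon}\,\mathbf G_2\mathbf W_2^{1/2}\end{bmatrix}. \tag{11}$$

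Here $\mathbf G_i\in\mathbb R^{m_i\times n}$ has i.i.d. $\mathcal N(0,1/m_i)$ entries. The diagonal matrix $\mathbf W_i$ holds gains (7) with parameter $\rho_i$, where $\rho_1$ is a large constant and

$$\rho_2=\frac{2(1+\varepsilon)^7\,bR}{1-\varepsilon}. \tag{12}$$

The four matrices are independent, so (2) holds with equality.

Each block has the form $\mathbf y=\mathbf G\boldsymbol\beta+\mathbf e$, where $\boldsymbol\beta$ is a known coordinatewise rescaling of $\mathbf x$. Given an estimate $\mathbf z$ of $\boldsymbol\beta$ and a score function $\psi$, put $\mathbf r=\mathbf y-\mathbf G\mathbf z$. Let $\hat\mu$ and $\hat\nu$ be the averages of $\psi'(r_i)$ and $\psi(r_i)^2$ over the block. The basic update is

$$\mathbf z^+=H_\theta\!\left(\mathbf z+\mathbf G^T\psi(\mathbf r)/\hat\mu\right). \tag{13}$$

### A. Coarse Stage

On the first block, start from $\mathbf z=\mathbf 0$. For $q=4^{2n}q_0,\,4^{2n-1}q_0,\dots,4q_0$, apply (13) with

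$$\psi(r)=\sqrt q\tanh(r/\sqrt q),\qquad\theta=C_1q\lambda.$$

Undo the rescaling to obtain an estimate $\mathbf x^0$ of $\mathbf x$.

### B. Fine Stage

On the second block, start from the rescaling $\mathbf z^0$ of $\mathbf x^0$. Put $a'=(1+\varepsilon)a$. For $k=0,\dots,K-1$, choose $\psi$ from a fixed finite family $\mathcal F$ to minimize $\hat\nu/\hat\mu^2$ subject to $\hat\mu\ge c_0$. Obtain $\mathbf z^{k+1}$ from (13) with

$$\tau_k=\max\{a',\hat\nu/\hat\mu^2\},\qquad\theta_k=2(1+\varepsilon)^2\tau_k\lambda.$$

Undo the rescaling to obtain $\mathbf x^{k+1}$. The output is $\hat{\mathbf x}=K^{-1}\sum_{k=1}^K\mathbf x^k$. If a step is undefined, the output is zero.

The family $\mathcal F$ and the constants $\rho_1,q_0,C_1,c_0,K$ are chosen in Appendix D and do not depend on $n$. The decoder uses $O(n)$ matrix-vector products, or $O(mn^2)$ arithmetic operations and scalar function evaluations.

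## V. Performance Analysis

The guarantee below needs neither symmetry nor moments of the noise. For a measure $\pi$, write $\pi_Q=\pi*\mathcal N(0,Q)$. Vague convergence means convergence of the integrals of all continuous functions that vanish at infinity. It allows part of the mass to escape, as happens in (5).

*Theorem 3:* Let the noise samples be i.i.d., with laws converging vaguely to a nonzero measure $\pi$. Suppose that $L/m\to R\in(0,\infty)$ and that $a,b>0$ satisfy

$$J(\pi_Q)\ge\frac1{a+bQ}\quad\text{for all }Q\ge0. \tag{14}$$

Then every $D>a\,\Phi(2bR)$ is achieved by the scheme of Section IV with a sufficiently small $\varepsilon$.

*Proof:* See Appendix D. ■

*Remark:* The variable $Q$ is the power per measurement of the part of the signal not yet recovered. The best score is therefore that of the noise convolved with a Gaussian, and it changes during the iteration. For GGD noise with shape $v>1/2$ and $Q=0$, it is proportional to the derivative of the $\ell_p$ loss of [8] with $p=v$.

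## VI. Examples

For Cauchy noise with scale $\gamma$, we have $J=1/(2\gamma^2)$. When $m/L\to\infty$, Theorem 1 gives $D^*=2\gamma^2$.

For the GGD density proportional to $\exp(-|x/\sigma|^v)$, the same theorem gives

$$D^*=\frac{\sigma^2\,\Gamma(1/v)}{v^2\,\Gamma(2-1/v)}\quad\text{for }\tfrac12<v\le2,$$

and $D^*=0$ for $v\le1/2$.

For Gaussian noise, Theorem 2 gives the following values.

| $m/L$ | 10 | 2 | 1 | 1/2 |
|---|---|---|---|---|
| $D^*/\sigma^2$ | 1.07 | 1.44 | 2.19 | 6.20 |

Thus $2L$ well-designed measurements give a smaller asymptotic error than an equal-norm matrix of the same total energy with any number of rows.

## VII. Conclusion

We determined the minimax constant of randomized CS for all Gaussian scale mixtures when $m/L\to\infty$, and at every finite positive rate for Gaussian noise with outliers of diverging variance. Random column gains and a thresholding iteration approach both constants in polynomial time. The results are asymptotic, and we make no claim about accuracy at moderate dimensions. For non-Gaussian $S\alpha S$ noise at a positive rate, Theorems 1 and 3 give lower and upper bounds, but the exact constant remains open.

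## Appendix A: Proof of Theorem 1

Parts (a) and (c) are trivial when $J=\infty$, so assume $J<\infty$ in proving them. The noise density $f$ is then bounded, positive, even and decreasing in $|x|$. Let $V(x)=\log(f(0)/f(x))$.

*Lemma 3:* For each $\varepsilon>0$ there is $C$ such that, for all $m$, all $\mathbf u\in\mathbb R^m$ and all $z>0$,

$$P\Big\{\sum_i[V(e_i+u_i)-V(e_i)]>(J/2+\varepsilon)\|\mathbf u\|^2+z\Big\}\le\frac{C\|\mathbf u\|^2}{z^2}.$$

*Proof of Lemma 3:* Let $e$ be one noise sample and $\Delta_t=V(e+t)-V(e)$. By Chebyshev's inequality, it suffices to show that

$$\Delta_t\le(J/2+\varepsilon)t^2+\zeta_t(e),\qquad E\zeta_t=0,\quad E\zeta_t^2\le Ct^2. \tag{15}$$

The function $z\mapsto f(\sqrt z)$ is a mixture of exponentials, so it is log-convex. Hence $U(z)=V(\sqrt z)$ is increasing and concave. Thus $V'(x)=x\,\omega(x)$, where $\omega(x)=2U'(x^2)$ is nonincreasing in $|x|$. Since $E[eV'(e)]=1$,

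$$J=E[\omega(e)\,eV'(e)]\ge\omega(\infty). \tag{16}$$

*Bounded shifts.* Fix $t_0>0$ and let $|t|\le t_0$. If $|e+t|\le\max\{|e|,2t_0\}$, then $f(e)\le f(e+t)f(0)/f(2t_0)$. Otherwise $|e|<|e+t|\le2|e|$, and so $|V'(e+t)|\le2|V'(e)|$. Integrating the two cases gives

$$\sup_{|t|\le t_0}EV'(e+t)^2<\infty. \tag{17}$$

Therefore $E\Delta_t^2\le Ct^2$ for $|t|\le t_0$.

Using $f'=-V'f$ and Fubini's theorem,

$$E\Delta_t=\int_0^t\!\!\int_0^u E[V'(e)V'(e+u')]\,du'\,du.$$

As $u'\to0$, the variable $V'(e+u')$ converges almost surely to $V'(e)$. By (17) it also converges weakly in $L^2$. Hence $E\Delta_t/t^2\to J/2$ as $t\to0$.

Given $\Theta$, the Poisson representation of the noncentral chi-square law shows that $(e+t)^2$ is distributed as $\Theta g^2+Z(t^2)$. Here $Z$ is an independent compound Poisson process with rate $1/(2\Theta)$ and jumps distributed as $\Theta\chi_2^2$. Its increments are stationary, independent and nonnegative. Since $U$ is concave, the function

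$$z\mapsto E[U(\Theta g^2+Z(z))-U(\Theta g^2)\mid\Theta]$$

has nonincreasing increments and is therefore concave. Averaging over $\Theta$ shows that $E\Delta_t$ is concave in $t^2$. It vanishes at zero with slope $J/2$, so $E\Delta_t\le Jt^2/2$. Thus (15) holds for $|t|\le t_0$ with $\zeta_t=\Delta_t-E\Delta_t$.

*Large shifts.* By (16), choose $x_0>0$ with $\omega(x_0)\le J+\varepsilon$. For $|e|>x_0$, concavity of $U$ gives

$$\Delta_t\le tV'(e)+(J+\varepsilon)t^2/2.$$

For $|e|\le x_0$, it gives

$$\Delta_t\le V(x_0+|t|)\le V(x_0)+(J+\varepsilon)(x_0|t|+t^2/2).$$

The last expression is at most $(J/2+\varepsilon)t^2$ for $|t|>t_0$, if $t_0$ is large. For these $t$, (15) holds with $\zeta_t=tV'(e)\mathbf 1\{|e|>x_0\}$. ■

*Test signals.* Suppose that $D$ is achievable, and fix $0<\varepsilon<1/2$. Form $s$ disjoint blocks of $N=\lfloor n/s\rfloor$ coordinates. Independently in each block, let $\mathbf X$ have one active entry, with uniform position and a uniform value in $\{-1,1\}$. For fixed $\varphi\in(0,1)$, apply the scheme to $t_\varphi\mathbf X$, where

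$$t_\varphi^2=\frac{D\lambda}{(1-\varepsilon)^2\varphi}.$$

Define the list $\mathcal L=\{j:|\hat x_j|\ge\varepsilon t_\varphi\}$. An active index outside $\mathcal L$ costs at least $(1-\varepsilon)^2t_\varphi^2$ in squared error, and an inactive index in $\mathcal L$ costs at least $\varepsilon^2t_\varphi^2$. So by (3), with probability tending to one,

$$\text{at most }\varphi s\text{ active indices lie outside }\mathcal L,\qquad|\mathcal L|\le2s/\varepsilon^2. \tag{18}$$

*Proof of (a):* Let $\mathbf a_j$ be the $j$th column of $\mathbf A$. Call $j$ *weak* if

$$\|\mathbf a_j\|^2\le c_\varepsilon\varphi,\qquad c_\varepsilon=\frac{(1-2\varepsilon)(1-\varepsilon)^2}{(J/2+\varepsilon)D}.$$

Equivalently, $(J/2+\varepsilon)t_\varphi^2\|\mathbf a_j\|^2\le(1-2\varepsilon)\lambda$.

Fix a block. Condition on the seed, all signs and the active positions in the other blocks, and subtract the contribution of those blocks. If $j$ is active, the data have the law $P_j$ of $\pm t_\varphi\mathbf a_j+\mathbf e$. Let $P_0$ be the law of $\mathbf e$. Let $\mathcal L'$ be the part of $\mathcal L$ in this block if that part has at most $\lambda$ elements, and the empty set otherwise.

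For weak $j$, Lemma 3 with $z=\varepsilon\lambda$ shows that $\log(dP_j/dP_0)>(1-\varepsilon)\lambda$ has $P_j$-probability $O(1/\lambda)$. Consequently,

$$\frac1N\sum_{j\text{ weak}}P_j\{j\in\mathcal L'\}\le O(1/\lambda)+\frac{e^{(1-\varepsilon)\lambda}}N\sum_jP_0\{j\in\mathcal L'\}=o(1),$$

because the last sum is at most $\lambda$.

Under (18), only $o(s)$ blocks contain more than $\lambda$ elements of $\mathcal L$. The expected number of weak active indices is therefore at most $(\varphi+o(1))s$. If $\Omega$ is the squared norm of a uniformly chosen column from the blocks, this says that

$$\limsup P\{\Omega\le c_\varepsilon\varphi\}\le\varphi\quad\text{for every }\varphi\in(0,1). \tag{19}$$

Fatou's lemma gives $\liminf E\Omega\ge c_\varepsilon\int_0^1(1-\varphi)\,d\varphi=c_\varepsilon/2$. By (2), $E\Omega\le n/(sN)\to1$. Hence $c_\varepsilon\le2$, and letting $\varepsilon\to0$ gives $D\ge1/J$.

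*Proof of (c):* Under the column norm assumption, $P\{\Omega\le1+\varepsilon\}\to1$. Then (19) forces $c_\varepsilon\le1+\varepsilon$, and letting $\varepsilon\to0$ gives $D\ge2/J$.

If $\mathbf A$ is deterministic, at least $\varepsilon n/(1+\varepsilon)$ of its columns have squared norm at most $1+\varepsilon$. Form the blocks from these columns. Then $\log N=\lambda-O(1)$, so (19) still holds and the same conclusion follows.

*Proof of (b):* Let $\pi$ be the noise law and fix $a>1/J$. Some test function in (4) has ratio greater than $1/a$. By continuity, it shows that $J(\pi_Q)\ge1/a$ on an interval $[0,Q_1]$ with $Q_1>0$.

For $Q\ge Q_1$, use $\psi(r)=\tanh(r/\sqrt Q)$, which is admissible through smooth cutoffs. We have $\int\psi^2d\pi_Q\le1$ and

$$\int\psi'\,d\pi_Q\ge Q^{-1/2}\,P\{|e|\le\sqrt{Q_1}\}\,P\{|g|\le1\}\operatorname{sech}^2(2).$$

So (14) holds for some finite $b$.

Fix $R>0$. Use $\lceil L/R\rceil$ rows and set the remaining rows to zero. Theorem 3 achieves every $D>a\Phi(2bR)$. Let $R\to0$, and then let $a\downarrow1/J$. ■

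## Appendix B: Proof of Theorem 2

The laws (5) converge vaguely to $\pi=(1-\xi)\mathcal N(0,\sigma^2)$, for which $J(\pi_Q)=(1-\xi)/(\sigma^2+Q)$. Theorem 3 with $a=\sigma^2/(1-\xi)$ and $b=1/(1-\xi)$ gives the upper bound.

For the converse, let $D$ be achievable and put $\rho=2R/(1-\xi)$. Fix $0<\varepsilon<1/2$ and an integer $\Lambda\ge2$. Use the test signals of Appendix A with $\varphi_l=1-l/\Lambda$ for $l=1,\dots,\Lambda-1$. These experiments share $\mathbf X$, the seed and the set $O$ of outlier rows, and they have independent Gaussian variables. Let $\mathcal L_l$ be the list in experiment $l$.

*Step 1: removing the outliers.* Put $m'=m-|O|$ and $\mathbf V=\sqrt\lambda\,(\mathbf A\mathbf X)_{O^c}$. The random signs and (2) give $E\|\mathbf V\|^2\le(1-\xi+o(1))L$.

Let $\mathcal E$ be the event that (18) holds in every experiment and that

$$|m'-(1-\xi)m|\le m^{2/3},\qquad\|\mathbf V\|^2\le(1+\varepsilon)(1-\xi)L,\qquad\|(\mathbf A\mathbf X)_O\|^2\le\sqrt\kappa\,s.$$

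By Markov's inequality, the bound on $\|\mathbf V\|^2$ holds with probability at least $\varepsilon/(1+\varepsilon)-o(1)$. The other requirements hold with probability tending to one. We may therefore fix the seed and $O$ so that $P(\mathcal E)\ge\varepsilon/2$.

Now replace the observations in $O$ by pure noise. For each $\mathbf X$ allowed by $\mathcal E$, the likelihood ratio of the old observations to the new ones has second moment

$$\exp\Big(\sum_lt_{\varphi_l}^2\|(\mathbf A\mathbf X)_O\|^2/(\kappa\sigma^2)\Big)=e^{O(L/\sqrt\kappa)}=e^{o(L)}.$$

By the Cauchy–Schwarz inequality, $\mathcal E$ still has probability at least $e^{-o(L)}$. The new observations are independent of all remaining randomness, so we fix values for them that preserve this bound. Each $\mathcal L_l$ is now a function of

$$\tilde{\mathbf Y}_l=\mathbf V+\sigma_l\tilde{\mathbf Z}_l,\qquad\sigma_l^2=\frac{\sigma^2(1-\varepsilon)^2\varphi_l}{D},$$

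where $\tilde{\mathbf Z}_l$ is standard Gaussian in $\mathbb R^{m'}$. The variances $\sigma_l^2$ decrease with $l$.

*Step 2: fixing the decoded blocks.* On $\mathcal E$, the list $\mathcal L_l$ contains at least $ls/\Lambda$ active indices. Hence there are sets of blocks $\emptyset=B_0\subset B_1\subset\dots\subset B_{\Lambda-1}$, with $|B_l|=\lfloor ls/\Lambda\rfloor$, such that $\mathcal L_l$ contains the active index of each block in $B_l\setminus B_{l-1}$.

There are at most $\Lambda^s=e^{o(L)}$ such chains. One fixed chain therefore works on an event $\mathcal E'\subset\mathcal E$ of probability at least $e^{-o(L)}$.

From now on, condition on $\mathcal E'$. The conditioned law has relative entropy $o(L)$ from the original law. By the chain rule, $H(\mathbf X)\ge s\log(2N)-o(L)$, where $H$ is Shannon entropy. Also, the law of $\tilde{\mathbf Z}_l$ given $\mathbf X$ has average relative entropy $o(L)$ from the standard Gaussian.

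Let $M_l$ be the restriction of $\mathbf X$ to the blocks in $B_l$. The entropy bound gives $H(M_l\mid M_{l-1})\ge L/\Lambda-o(L)$. The new part of $M_l$ is a signed subset of $\mathcal L_l$, so $H(M_l\mid M_{l-1},\tilde{\mathbf Y}_l)=O(s)$. Writing $h$ for differential entropy, we obtain

$$h(\tilde{\mathbf Y}_l\mid M_{l-1})-h(\tilde{\mathbf Y}_l\mid M_l)\ge L/\Lambda-o(L). \tag{20}$$

*Step 3: restoring independent noise.* Let $\mathbf Y_l=\mathbf V+\sigma_l\mathbf Z$, with $\mathbf Z$ standard Gaussian and independent of the conditioned $\mathbf X$. We claim that, for every function $M$ of $\mathbf X$,

$$h(\tilde{\mathbf Y}_l\mid M)=h(\mathbf Y_l\mid M)+o(L). \tag{21}$$

Talagrand's inequality [19] states that the squared quadratic Wasserstein distance from a law to the standard Gaussian is at most twice its relative entropy. Applying it given $\mathbf X$ yields a coupling with $E\|\tilde{\mathbf Y}_l-\mathbf Y_l\|^2=o(L)$.

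Let $p(\cdot\mid M)$ be the conditional density of $\mathbf Y_l$. It is a Gaussian mixture whose centers have norm $O(\sqrt L)$, so

$$\|\nabla\log p(\mathbf y\mid M)\|\le(\|\mathbf y\|+O(\sqrt L))/\sigma_l^2.$$

The mean value theorem and the Cauchy–Schwarz inequality give

$$-E\log p(\tilde{\mathbf Y}_l\mid M)=h(\mathbf Y_l\mid M)+o(L).$$

The left side equals $h(\tilde{\mathbf Y}_l\mid M)$ plus the conditional relative entropy of $\tilde{\mathbf Y}_l$ from $\mathbf Y_l$. The latter is $o(L)$ by data processing. This proves (21).

*Step 4: entropy powers.* Put $\mathcal P(\mathbf Y\mid M)=\exp(2h(\mathbf Y\mid M)/m')/(2\pi e)$. The conditional entropy power inequality [14] states that adding independent $\mathcal N(\mathbf 0,t\mathbf I)$ noise increases $\mathcal P$ by at least $t$. Define

$$P_0=(1+\varepsilon)(1-\xi)L/m',\qquad P_l=\mathcal P(\mathbf Y_l\mid M_l)-\sigma_l^2\ge0.$$

Then

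$$P_{l-1}+\sigma_l^2\ \ge\ \mathcal P(\mathbf Y_l\mid M_{l-1})\ \ge\ e^{\rho/\Lambda-o(1)}(P_l+\sigma_l^2).$$

The first inequality is the Gaussian maximum entropy bound for $l=1$, and the entropy power inequality for $l\ge2$. The second follows from (20) and (21).

Iterating this recursion and using $P_0\to(1+\varepsilon)R$ gives

$$(1+\varepsilon)R\ge\frac{\sigma^2(1-\varepsilon)^2}{D}\sum_{l=1}^{\Lambda-1}\left(e^{\rho l/\Lambda}-e^{\rho(l-1)/\Lambda}\right)\left(1-\frac l\Lambda\right).$$

As $\Lambda\to\infty$, the sum tends to $\int_0^1\rho e^{\rho t}(1-t)\,dt=\Psi(\rho)$. Letting $\varepsilon\to0$ yields

$$D\ge\frac{\sigma^2\Psi(\rho)}R=\frac{\sigma^2\Phi(\rho)}{1-\xi}.\qquad■$$

## Appendix C: Proofs of Lemmas 1 and 2

*Proof of Lemma 1:* The gain $w_j=w(\varphi_j)$ increases with $\varphi_j$, and $w(\varphi)+c=e^{\rho\varphi}/(\Psi(\rho)+\varepsilon)$. Therefore

$$\int_0^{\varphi}(w(t)+c)\,dt=\frac{e^{\rho\varphi}-1}{\rho(\Psi(\rho)+\varepsilon)}\le\frac{w(\varphi)}\rho.$$

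It follows that $E[(w_j+c)\mathbf 1\{w_j\le t\}]\le t/\rho$ for every $t>0$. Taking $t=\theta/u_j^2$ shows that each of the at most $s$ nonzero summands in (8) has mean at most $\theta/\rho$.

After division by $\theta$, such a summand equals

$$\int_0^{1/\varepsilon}\!\!\int_0^1\mathbf 1\{1+c/w_j>t\}\,\mathbf 1\{t'\theta<\beta_j^2\le\theta\}\,dt'\,dt.$$

The integrand is the indicator that $(w_j,\beta_j^2)$ lies in an axis-parallel rectangle. These points are independent, and rectangles have VC dimension four. Symmetrization and the VC bound [20, Ch. 8] show that the expected largest deviation of a rectangle count from its mean is $O(\sqrt s)$. Markov's inequality now gives (8) with probability $1-O(s^{-1/2})$. ■

*Proof of Lemma 2:* If more than $\delta s$ entries outside $S$ survived, any $\lfloor\delta s\rfloor+1$ of them would violate (9). So at most $\delta s$ survive, and by (9) their total energy is at most $\theta\delta s$.

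Let $j\in S$. If this entry survives, its error is $|d_j|$. If it is removed and $|\beta_j|>(1+\varepsilon)\sqrt\theta$, then $|d_j|\ge|\beta_j|-\sqrt\theta\ge\varepsilon|\beta_j|/(1+\varepsilon)$. In all cases,

$$|z_j^+-\beta_j|\le|\beta_j|\,\mathbf 1\{\beta_j^2\le(1+\varepsilon)^2\theta\}+(1+1/\varepsilon)|d_j|.$$

Apply (8) at level $(1+\varepsilon)^2\theta$ and (9) with $T=S$. This gives

$$\|\mathbf z^+-\boldsymbol\beta\|_*\le\sqrt{\theta s}\left((1+\varepsilon)^{3/2}\rho^{-1/2}+3\varepsilon^{-3/2}\sqrt\delta\right),$$

which implies (10) for small $\delta_*$. ■

## Appendix D: Proof of Theorem 3

The iterates depend on the matrix. We handle this with a bound that is uniform over all vectors having few nonzero entries outside a fixed set.

*Lemma 4:* Let $\mathbf G\in\mathbb R^{m\times n}$ have i.i.d. $\mathcal N(0,1/m)$ entries, with $L/m\to R\in(0,\infty)$. Let $\psi,\psi',\psi''$ be bounded, and let $B>0$. There is $C=C(\psi,B,R)$ with the following property.

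Fix $0<\delta\le\delta'\le1$. For all large $n$, every fixed $\mathbf e\in\mathbb R^m$ and every fixed $S$ with $|S|\le3s$, the two statements below hold with probability at least $1-e^{-\delta L}$. They hold simultaneously for all $\mathbf h$ with $Q=\|\mathbf h\|^2/m\le B$ and at most $\delta s$ nonzero entries outside $S$. Here $\hat\mu,\hat\nu$ are computed from $\mathbf r=\mathbf e+\mathbf G\mathbf h$.

(i) The numbers $\hat\mu$ and $\hat\nu$ are within $C\sqrt\delta$ of, respectively,

$$\mu_{\mathbf e}(Q)=\frac1m\sum_iE\psi'(e_i+\sqrt Qg),\qquad\nu_{\mathbf e}(Q)=\frac1m\sum_iE\psi(e_i+\sqrt Qg)^2.$$

(ii) Whenever $|T\setminus S|\le\delta's+1$,

$$\|(\mathbf G^T\psi(\mathbf r)-\hat\mu\mathbf h)_T\|\le\sqrt{2\hat\nu\delta'L}+C\sqrt{\delta L}.$$

*Proof of Lemma 4:* There are at most $e^{(\delta'+o(1))L}$ sets $T$. For each allowed support, take a $\sqrt{\delta m}$-net of the ball of radius $\sqrt{Bm}$. Each net has $e^{O(s)}$ points, so together they have at most $e^{(\delta+o(1))L}$ points.

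Fix a net point $\mathbf h$. The entries of $\mathbf G\mathbf h$ are independent $\mathcal N(0,Q)$ variables. Hoeffding's inequality gives (i) with failure probability at most $4e^{-3\delta L}$.

Let $\mathbf u=\mathbf h/\|\mathbf h\|$, or any unit vector if $\mathbf h=\mathbf 0$. With independent standard Gaussians $g_i$,

$$\mathbf u^T\mathbf G^T\psi(\mathbf r)=m^{-1/2}\sum_ig_i\,\psi(e_i+\sqrt Qg_i).$$

By Gaussian integration by parts, the mean is $\mu_{\mathbf e}(Q)\|\mathbf h\|$. The summands are uniformly sub-Gaussian. Together with (i), this gives

$$|\mathbf u^T\mathbf G^T\psi(\mathbf r)-\hat\mu\|\mathbf h\||\le C\sqrt{\delta L},$$

with additional failure probability at most $2e^{-3\delta L}$.

Given $\mathbf G\mathbf u$, the component of $\mathbf G^T\psi(\mathbf r)$ orthogonal to $\mathbf u$ is centered Gaussian with covariance $\hat\nu(\mathbf I-\mathbf u\mathbf u^T)$. Its restriction to $T$ has norm at most $\sqrt{\hat\nu}(\sqrt{|T|}+t)$, except with probability $e^{-t^2/2}$. Take $t^2=2(\delta'+3\delta)L$. Since $|T|=o(L)$, a union bound proves (i) and (ii) on the nets, with failure probability at most $e^{-(2\delta-o(1))L}$.

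Finally, the Gaussian operator norm bound [20, Ch. 7] and a union bound show that all submatrices of $\mathbf G$ with at most $5s$ columns have norm at most $C$, except with probability $e^{-L}$. On this event, moving $\mathbf h$ to its net point changes $\hat\mu,\hat\nu,\sqrt{\hat\nu},\mu_{\mathbf e},\nu_{\mathbf e}$ by at most $C\sqrt\delta$. It changes both sides of (ii) by at most $C\sqrt{\delta L}$. Enlarging $C$ completes the proof. ■

*Proof of Theorem 3:* All probability bounds below are uniform in $\mathbf x\in\mathcal X$. By Lemma 1, we may assume (8) in both blocks. With $\mathbf h=\boldsymbol\beta-\mathbf z$, the update (13) is $H_\theta(\boldsymbol\beta+\mathbf d)$, where

$$\mathbf d=(\mathbf G^T\psi(\mathbf r)-\hat\mu\mathbf h)/\hat\mu. \tag{22}$$

*Coarse stage.* Choose $q_0$ so that $\pi$ gives positive mass to $(-\sqrt{q_0},\sqrt{q_0})$. With probability tending to one, a fixed positive fraction of the noise samples in the first block lies in this interval. Condition on such noise and on the gains, and put $S=\operatorname{supp}\mathbf x$.

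At scale $q\ge q_0$, apply Lemma 4 to $\tanh$, $\mathbf e/\sqrt q$ and $\mathbf h/\sqrt q$, with $B=1$ and $\delta'=\delta$. The conclusions hold at all $2n$ scales, because $2ne^{-\delta L}\to0$.

Since $\tanh'>0$, the quantity $\mu_{\mathbf e/\sqrt q}(Q)$ is bounded below by a positive constant, uniformly in $q\ge q_0$ and $Q\le1$. For small $\delta$, the same is true of $\hat\mu$. By (ii) and (22), there is therefore $C_1$, independent of $\delta$ and $\rho_1$, such that $\|\mathbf h\|^2\le m_1q$ implies

$$\|\mathbf d_T\|^2<C_1q\delta L=\theta\delta s$$

for the supports and sets $T$ in the lemma.

Choose $\rho_1$ so that $(1+\varepsilon)^4C_1L/\rho_1\le m_1/4$ for large $n$. Then take $\delta\le\delta_*(\varepsilon,\rho_1)$. By Lemma 2, each update keeps at most $\delta s$ entries outside $S$ and improves the bound $\|\mathbf h\|^2\le m_1q$ to $\|\mathbf h\|^2\le m_1q/4$.

The initial bound holds because $\|\mathbf x\|\le2^n$. So the stage ends with $\|\mathbf h\|^2\le m_1q_0$. The gains are bounded below, and hence $\mathbf x^0$ is $2s$-sparse with $\|\mathbf x^0-\mathbf x\|^2=O(m)$.

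*Choice of scores.* Condition on the first block and on $\mathbf W_2$. Put $S=\operatorname{supp}\mathbf x\cup\operatorname{supp}\mathbf x^0$ and $Q_k=\|\boldsymbol\beta-\mathbf z^k\|^2/m_2$. Then $|S|\le3s$, and $Q_0\le B_0$ for a constant $B_0>0$. Set

$$K=\lceil bB_0/(\varepsilon a)\rceil,\qquad B=B_0+Ka'/b.$$

Write $\mu(Q)=\int\psi'\,d\pi_Q$ and $\nu(Q)=\int\psi^2\,d\pi_Q$. By (4) and (14), each $Q\in[0,B]$ admits a smooth compactly supported $\psi$ with $\mu(Q)>0$ and $\nu(Q)<(a'+bQ)\mu(Q)^2$. These strict inequalities persist near $Q$. Compactness gives a finite family $\mathcal F$ and $c_0>0$ such that, for every $Q\in[0,B]$, some member of $\mathcal F$ satisfies

$$\mu(Q)\ge2c_0,\qquad\nu(Q)+c_0\le(a'+bQ)\mu(Q)^2. \tag{23}$$

For each $\psi\in\mathcal F$, vague convergence and the law of large numbers give $\mu_{\mathbf e}(Q)\to\mu(Q)$ and $\nu_{\mathbf e}(Q)\to\nu(Q)$ in probability. The convergence is uniform on $[0,B]$, because these functions are uniformly Lipschitz in $\sqrt Q$.

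*Fine stage.* Let $C$ be the largest constant in Lemma 4 over $\mathcal F$. Choose $\delta_K\le\delta_*(\varepsilon,\rho_2)$ so small that, by (i) and (23), some score has $\hat\mu\ge c_0$ and $\hat\nu/\hat\mu^2\le a'+bQ$. Working backwards, choose $0<\delta_0<\dots<\delta_K$ with

$$C\sqrt{\delta_k}/c_0<\varepsilon\sqrt{2a'\delta_{k+1}}.$$

With probability tending to one, Lemma 4 holds for every $\psi\in\mathcal F$ and every pair $(\delta_k,\delta_{k+1})$.

We prove by induction that $Q_k\le B_0+ka'/b$ and that $\mathbf z^k$ has at most $\delta_ks$ nonzero entries outside $S$. Both statements hold for $k=0$. If they hold at some $k<K$, then $a'\le\tau_k\le a'+bQ_k$. For $|T\setminus S|\le\delta_{k+1}s+1$, part (ii) gives

$$\|\mathbf d_T\|\le\sqrt{2\tau_k\delta_{k+1}L}+\frac{C\sqrt{\delta_kL}}{c_0}<\sqrt{\theta_k\delta_{k+1}s}.$$

Lemma 2 now gives the next support bound. By (12), for large $n$ it also gives

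$$\|\mathbf z^{k+1}-\boldsymbol\beta\|_*^2\le\frac{2(1+\varepsilon)^6\tau_kL}{\rho_2}\le m_2\left(Q_k+\frac{a'}b\right).$$

Expanding the norm, with $c$ as in (7) for $\rho=\rho_2$, we obtain

$$m_2Q_{k+1}+c(1-\varepsilon)\|\mathbf x^{k+1}-\mathbf x\|^2\le m_2Q_k+\frac{m_2a'}b. \tag{24}$$

In particular $Q_{k+1}\le Q_k+a'/b$, which closes the induction.

Sum (24) over $k$. Convexity of the squared norm and $m_2\le(1-\varepsilon)m$ give

$$\|\hat{\mathbf x}-\mathbf x\|^2\le\frac mc\left(\frac{a'}b+\frac{B_0}K\right)\le\frac{(1+2\varepsilon)\,a\,m}{b\,c}.$$

Divide by $L$, let $n\to\infty$, and then let $\varepsilon\to0$. Since $1/c\to\Psi(2bR)$, the bound tends to $a\Psi(2bR)/(bR)=a\Phi(2bR)$. ■
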